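\documentclass[12pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{{\mathbb E}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cH}{{\mathcal H}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Coarse-grained modeling of multiscale diffusions: how short can the paths be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the averaged drift, or the homogenized diffusion coefficient, of a multiscale system can be estimated from $n$ independent paths of the slow variable, each lasting $\tau\le\log n$ relaxation times of the fast variable. The slow velocity is a function, with bounded fourth moment, of an unobserved autonomous diffusion of arbitrary dimension. This diffusion has a warm start in the averaging case and starts in equilibrium in the homogenization case. For reversible fast dynamics the minimax error is $e^{-A}$, up to a fixed power of $1+A$, where
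\[ A=\min_{0<v\le\pi/2}\Big\{\frac v\pi\log n+\tau\cot v\Big\}. \]
Thus consistent estimation is possible exactly when $\tau\log n\to\infty$, even if the paths are much shorter than the relaxation time, and the rate $n^{-1/2+o(1)}$ sets in at the critical length $\tau=\frac1\pi\log n$. We find the corresponding explicit exponent for non-reversible dynamics under a sector condition of any angle. We also give upper bounds for fully coupled systems with elliptic fast dynamics on a torus, and for an unknown scale separation variable.
\end{abstract}

\bigskip
{\bf AMS subject classifications:} 62M05, 62C20, 60J60, 65C05.

\section{Introduction}

The coefficients of a coarse-grained model are equilibrium quantities of the fast variables that have been removed. An averaged drift is an integral against their invariant measure, and a homogenized diffusion coefficient is the integral of their correlation function over all time. In equation-free modeling \cite{Kev}, these coefficients are estimated from many short simulations of the full system. The simulations can be run in parallel, so their length limits the speed of the method.

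Papavasiliou \cite{Pap} pointed out that this leads to a statistical problem of its own, in which the time horizon $T$ shrinks with the scale separation variable $\epsilon$. She studied one path of length $T=\epsilon^\alpha$ of a multiscale Ornstein--Uhlenbeck process, using subsampled quadratic variation and total $p$-variation. The errors reported there are small only for $\alpha<2$, when the path is long compared with the relaxation time $\epsilon^2$. This leaves open what can be learned from many paths whose length is comparable to the relaxation time, or smaller.

We answer this question for both averaging and homogenization. Let $\tau=T/\epsilon^2$. The usual estimators have a bias of order at least $e^{-\tau}$ in the worst case, however many paths are used. Our main contribution is to find the best possible error as a function of $\tau$ and of the number $n$ of paths, together with explicit estimators that attain it. If the fast dynamics are reversible and $\tau$ is fixed, then up to a power of $\log n$ the minimax error is
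\[ \exp\big(-2\sqrt{\tau\log n/\pi}\big), \]
which tends to zero for every $\tau>0$. If $\tau=\kappa\log n$ with $\kappa\le1/\pi$, it is $n^{-\gamma(\kappa)}$, again up to a power of $\log n$, where
\begin{equation}\label{cycloid}
\gamma(\kappa)=\frac1\pi\Big(\arcsin\sqrt{\pi\kappa}+\sqrt{\pi\kappa(1-\pi\kappa)}\Big).
\end{equation}
This curve is an arc of a cycloid, and it reaches $\frac12$ at $\kappa=1/\pi$. At half the critical length the exponent is about $0.41$, against $0.16$ for the usual estimators. For non-reversible dynamics the answer depends on the angle of a sector that contains the numerical range of the generator. We compute it for every angle. As the sector opens to a half-plane, the gain over the usual estimators disappears.

These sharp results concern systems whose coefficients do not depend on the slow variable and whose slow equation has no noise of its own. Only the slow variable is observed. In the averaging case the fast variable starts from an unknown law with a square-integrable density, and in the homogenization case it starts in equilibrium. The lower bounds hold for all estimators. They are worst-case bounds, proved with Ornstein--Uhlenbeck systems whose dimension may depend on $n$ and $\tau$. For coupled systems, and for homogenization out of equilibrium, we prove upper bounds only.

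In section \ref{review}, we describe the models, review earlier work and formulate the estimation problem. In section \ref{main}, we state the main theorem, construct the estimators and prove that they are optimal. We then treat coupled systems, and finally the case of unknown $\epsilon$.

\section{Estimation from short paths: A review}
\label{review}

We first recall the two limiting equations and state our assumption on the fast dynamics. Then we discuss existing estimators and the sources of our methods. Finally, we define the minimax error.

\subsection{Averaged and homogenized equations}
\label{limits}

Let $Y$ be a finite dimensional diffusion with invariant probability measure $\mu$, and with semigroup $P_t$ and generator $\cL$ on $L^2(\mu)$. Inner products and the norms $\|\cdot\|_2,\|\cdot\|_4$ refer to $\mu$. Let $f$ be a continuous real function. In the {\it averaging} case, we consider
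\begin{equation}\label{av}
\dot X_t=f(Y_{t/\epsilon^2}),\qquad \theta:=\int f\,d\mu,
\end{equation}
and the limiting equation is $d\bar X_t=\theta\,dt$. In the {\it homogenization} case, we suppose that $\int f\,d\mu=0$ and consider
\begin{equation}\label{hom}
\dot X_t=\frac1\epsilon f(Y_{t/\epsilon^2}),\qquad \theta:=2\int_0^\infty\langle P_tf,f\rangle\,dt.
\end{equation}
The limiting equation is then $d\bar X_t=\sqrt\theta\,dW_t$ (see \cite{PSbook}). In both cases we want to estimate $\theta$.

Fix an angle $\varphi\in[0,\frac\pi2)$ and set
\[ \Sigma=\{1+re^{i\psi}:\ r\ge0,\ |\psi|\le\varphi\},\qquad q=1-\frac{2\varphi}\pi\in(0,1]. \]

\begin{assumption}\label{sector}
For every complex-valued $g$ in the domain of $\cL$ with $\int g\,d\mu=0$ and $\|g\|_2=1$, we have $\langle-\cL g,g\rangle\in\Sigma$.
\end{assumption}

For $\varphi=0$, this says that $Y$ is reversible with spectral gap at least $1$. Placing the vertex of $\Sigma$ at $1$ only fixes the normalization of $\epsilon$.

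After such a normalization, every smooth elliptic diffusion on a torus satisfies the assumption for some $\varphi$. Indeed, let ${\mathcal E}(g)=\Re\langle-\cL g,g\rangle$. The Poincar\'e inequality gives ${\mathcal E}(g)\ge2\lambda\|g\|_2^2$ for centered $g$ and some $\lambda>0$. The antisymmetric part of $\cL$ is a smooth vector field, so
\[ |\Im\langle-\cL g,g\rangle|\le C\|\nabla g\|_2\|g\|_2\le C'\big({\mathcal E}(g)-\lambda\|g\|_2^2\big). \]

Under Assumption \ref{sector}, the operator $-\cL-1$ is $m$-sectorial on centered functions, with vertex $0$ and semi-angle $\varphi$. By \cite[Theorem IX.1.24]{Kato}, $P_t$ extends holomorphically to $|\arg t|<\frac\pi2-\varphi=\frac{q\pi}2$, and there
\begin{equation}\label{analytic}
\|P_tg\|_2\le e^{-\Re t}\|g\|_2\qquad\text{if }\int g\,d\mu=0.
\end{equation}

\subsection{Earlier estimators and related work}

Estimators derived from the homogenized equation are in general inconsistent on multiscale data unless the data are subsampled \cite{PS,PPS}. Later methods filter the data \cite{AGPSZ,GZ}, use the extrema or monotone runs of the path \cite{MP,LSTW}, or fit moment identities to an ensemble of paths \cite{KPK}. They all look at the slow variable over many relaxation times.

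In numerical multiscale methods \cite{ELV}, one discards an initial transient and averages over the rest of each run. Similarly, transport coefficients are computed by truncating the Green--Kubo integral in (\ref{hom}); see the survey \cite{Blassel}. The bias caused by short runs has been studied for Markov state models in \cite{Nuske}. Berg and Song \cite{BS} use the spectral representation of a reversible chain to estimate its asymptotic variance from one long run. We know of no earlier minimax result for an ensemble of short runs.

The closest analytic result is due to Brown and Grabovsky \cite{BG}. They show that a completely monotone function known on $[0,1]$ with precision $\eta$ is determined at $t>1$ with precision about $\eta^{(2/\pi)\arcsin(1/t)}$. See \cite{Tref} for related results on analytic continuation. The conformal map behind their exponent is the one that we use for the upper bound when $\varphi=0$. Our problem is to recover a limit as $t\to\infty$, and the answer depends on the spectral gap and on the sector.

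Our estimator is a Carleman-type continuation formula \cite{Aiz}. The passage from an extremal problem to a minimax bound follows the scheme of Donoho \cite{Donoho}. Complex analysis was used to solve such an extremal problem, in another statistical model, in \cite{PSW}.

\subsection{The equation-free estimation problem}

We observe $n$ independent copies $X^1,\dots,X^n$ of the slow variable on $[0,T]$, where $T=\tau\epsilon^2$. Each copy of $Y$ starts from the same law $\nu$. The state space, $\cL$, $f$ and $\nu$ are unknown.

\begin{assumption}\label{moments}
\begin{itemize}
\item[(i)] $\|f\|_4\le1$.
\item[(ii)] In the averaging case, $\|d\nu/d\mu\|_2\le2$ (a warm start). In the homogenization case, $\nu=\mu$.
\end{itemize}
\end{assumption}

In either case, the minimax error is
\[ R(n,\tau)=\inf_{\hat\theta}\ \sup\ \big(\E|\hat\theta-\theta|^2\big)^{1/2}. \]
The infimum is over all estimators, and the supremum is over all systems that satisfy Assumptions \ref{sector} and \ref{moments}. Until section \ref{unknown}, estimators may depend on $\epsilon$. Observing $X$ is then equivalent to observing $f(Y_t)$ for $0\le t\le\tau$.

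The two problems have a common form. Set
\[ U_t=\dot X_{\epsilon^2t}\quad\text{(averaging)},\qquad U_t=2\dot X_0\,(X_{\epsilon^2t}-X_0)\quad\text{(homogenization)}. \]
In the first case $\E U_t=\theta+\langle P_t(f-\theta),d\nu/d\mu\rangle$. In the second case $\E U_t=\theta-2\langle P_t\Phi,f\rangle$, where $\Phi=\int_0^\infty P_tf\,dt$ and $\|\Phi\|_2\le1$. Let $\cM$ be the set of holomorphic functions on $\{|\arg t|<\frac{q\pi}2\}$ that satisfy $|m(t)|\le e^{-\Re t}$. By (\ref{analytic}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{common}
\E U_t=\theta+2m(t)\ \text{ with }m\in\cM,\qquad (\E U_t^2)^{1/2}\le\begin{cases}2&\text{(averaging)},\\ 2t&\text{(homogenization)}.\end{cases}
\end{equation}

For a real signed measure $k$ on $(0,\tau]$ with total mass $1$ and total variation $\|k\|$, we define
\begin{equation}\label{estimate}
\hat\theta_k=\frac1n\sum_{i=1}^n\int U^i_t\,k(dt).
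\end{equation}
It follows from (\ref{common}) that
\begin{equation}\label{biasvar}
\big(\E|\hat\theta_k-\theta|^2\big)^{1/2}\le2\sup_{m\in\cM}\Big|\int m\,dk\Big|+2(1+\tau)\frac{\|k\|}{\sqrt n}.
\end{equation}
Time averages and truncated Green--Kubo integrals correspond to positive measures $k$. For these, $m(t)=e^{-t}$ already gives a bias of order at least $e^{-\tau}$. We will use an oscillating $k$.

\section{The extrapolation estimate}
\label{main}

From now on, $c$ and $C$ are positive constants that depend only on $\varphi$, unless stated otherwise. We write $a\asymp b$ if $c\le a/b\le C$. Define
\[ I=\int_0^{\pi/2}\sin^qz\,dz,\qquad G(w)=\frac1{I\sin^qw}\int_w^{\pi/2}\sin^qz\,dz, \]
and
\begin{equation}\label{exponent}
A=A(n,\tau)=\min_{0<v\le\pi/2}\Big\{\frac v\pi\log n+\tau G(v)\Big\}.
\end{equation}
In the reversible case, $q=I=1$ and $G=\cot$. We will prove the following.

\begin{theorem}\label{thm:main}
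Let $0\le\varphi<\frac\pi2$, $n\ge2$ and $0<\tau\le\log n$. In both the averaging problem (\ref{av}) and the homogenization problem (\ref{hom}), the minimax error under Assumptions \ref{sector} and \ref{moments} satisfies
\[ c\,(1+A)^{-3/2}e^{-A}\le R(n,\tau)\le C\,(1+A)^{3/2}e^{-A}. \]
The upper bound is attained by an estimator of the form (\ref{estimate}). The lower bound already holds for Ornstein--Uhlenbeck processes $Y$, of unrestricted finite dimension, and affine functions $f$.
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:main}, let $n\to\infty$ with $\tau=\tau_n\le\log n$.
\begin{itemize}
\item[(i)] $R(n,\tau)\to0$ if and only if $\tau(\log n)^q\to\infty$.
\item[(ii)] If $\tau=\kappa\log n$ with $0<\kappa\le1$, then $R(n,\tau)=n^{-\gamma(\kappa)+o(1)}$, where $\gamma(\kappa)=\min_v\{v/\pi+\kappa G(v)\}$. Moreover, $\gamma(\kappa)=\frac12$ if and only if $\kappa\ge I/\pi$.
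\item[(iii)] If $\varphi=0$, then $\gamma(\kappa)$ is given by (\ref{cycloid}) for $\kappa\le1/\pi$, and for fixed $\tau$,
\[ \log R(n,\tau)=-2\sqrt{\tau\log n/\pi}+{\mathcal O}(\log\log n). \]
\end{itemize}
\end{corollary}

In the scaling $T=\epsilon^\alpha$ of \cite{Pap}, any number of paths tending to infinity suffices at $\alpha=2$. For $\alpha>2$, consistent estimation is possible exactly when $\log n\gg\epsilon^{-(\alpha-2)/q}$.

The sector condition cannot be dropped. As $\varphi\uparrow\frac\pi2$, we have $G(v)\to1-2v/\pi$, so $\limsup\gamma(\kappa)\le\min(\kappa,\frac12)$. Hence, if we only assume (\ref{analytic}) for real $t$, the optimal exponent is $\min(\kappa,\frac12)$, and it is attained by the usual choice $k=\delta_\tau$.

\subsection{The exponent}

Let $S=\{0<\Re w<\frac\pi2\}$. Since $\Re\sin w>0$ for $0<\Re w<\pi$, the principal power $\sin^qw$ and the function $G$ are holomorphic in this wider strip.

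We use the Phragm\'en--Lindel\"of principle in the following form. Let a harmonic function on $S$, or on the upper half of $S$, be bounded below by a constant multiple of $-e^{|\Im w|}$. If its boundary values are nonnegative, except possibly at finitely many points, then it is nonnegative.

\begin{lemma}\label{lem:G}
\begin{itemize}
\item[(a)] $\Re G=0$ on the line $\Re w=\frac\pi2$, and $\Re G(w)\le\Re\sin^{-q}w$ on $S$.
\item[(b)] For $0<v<\frac\pi2$,
\[ G(v)\asymp v^{-q}\cos v,\qquad -G'(v)\asymp v^{-q-1},\qquad G''(v)\asymp v^{-q-2}\cos v. \]
Also, $|G^{(j)}(v+iy)|\le Cv^{-q-j}$ for $|y|\le1$ and $j\le5$.
\item[(c)] There is a $c_0\in(0,\frac12)$ such that, for $0<v<\frac\pi2$ and all real $y$,
\[ \Re G(v+iy)\le G(v)-\tfrac14G''(v)\min(|y|,c_0v)^2. \]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first claim follows from $\sin(\frac\pi2+iy)=\cosh y$. For the second, set
\begin{equation}\label{H}
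H(w)=\sin^{-q}w-G(w)=\frac1{I\sin^qw}\int_0^w\sin^qz\,dz.
\end{equation}
This function extends holomorphically to a neighborhood of $0$. Since $|\sin(x+iy)|^2=\sin^2x+\sinh^2y$ increases along the segment from $0$ to $w$, we have $|H(w)|\le|w|/I$ on $S$. On the imaginary axis $\Re H=0$, and on the line $\Re w=\frac\pi2$ we have $\Re H>0$. Hence $\Re H\ge0$ on $S$.

(b) We have
\begin{equation}\label{ode}
G'(w)=-\frac1I-q\,G(w)\cot w.
\end{equation}
Thus $\tilde G(z)=G(\frac\pi2-z)$ solves $\tilde G'=1/I+q\tilde G\tan z$ with $\tilde G(0)=0$. The Taylor coefficients of $\tan$ are nonnegative. Therefore
\[ \tilde G(z)=\frac1I\Big(z+\frac q3z^3+\cdots\Big),\qquad |z|<\frac\pi2, \]
has nonnegative coefficients. This shows that $G$, $-G'$ and $G''$ are positive on $(0,\frac\pi2)$, and it gives their orders near $\frac\pi2$. Their orders near $0$ follow from $G=\sin^{-q}-H$. The last claim is Cauchy's estimate on a disc of radius $v/2$.

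(c) We first show that $\phi(y)=\Re G(v+iy)$ is nonincreasing for $y>0$. This means that $\Im G'\ge0$ on the upper half of $S$. This harmonic function vanishes on the real segment and on the line $\Re w=\frac\pi2$. On the positive imaginary axis it is nonnegative, because $\Re G(iy)=\cos(\frac{q\pi}2)\sinh^{-q}y$ is nonincreasing. Near $0$ it is bounded below, because $G'(w)=-qw^{-1-q}+{\mathcal O}(1)$ and $0\le(1+q)\arg w\le\pi$. At infinity it grows at most linearly, by (\ref{H}) and (\ref{ode}). So it is nonnegative.

Next, $\phi$ is even, $\phi''(0)=-G''(v)$ and $\phi^{(4)}(y)=\Re G^{(4)}(v+iy)$. By (a), $\Re G^{(4)}$ vanishes on $\Re w=\frac\pi2$. We use the bound on $G^{(4)}$ if $v\le\frac\pi4$, and the bound on $G^{(5)}$ otherwise, to get
\[ |\phi^{(4)}(y)|\le Cv^{-q-4}\cos v\le CG''(v)/v^2,\qquad|y|\le1. \]
Taylor's formula gives (c) for $|y|\le c_0v$, and monotonicity gives the rest.
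\end{proof}

We now set
\[ \Lambda=\frac{\log n}\pi,\qquad h(w)=\Lambda w+\tau G(w), \]
so that $A=h(v_*)$, where $v_*$ minimizes the strictly convex function $h$ on $(0,\frac\pi2]$. We have $h(\frac\pi2)=\frac12\log n$ and $h'(\frac\pi2)=\Lambda-\tau/I$. Hence $A\le\frac12\log n$, with equality exactly when $\tau\ge I\Lambda$. If $\tau<I\Lambda$, then $\tau=-\Lambda/G'(v_*)$. Since $\tau\le\pi\Lambda$, Lemma \ref{lem:G}(b) gives in both cases
\begin{equation}\label{orders}
\tau\asymp\Lambda v_*^{1+q},\qquad A\asymp\Lambda v_*\asymp(\tau\Lambda^q)^{1/(1+q)},\qquad\tau\le CA.
\end{equation}
If $\varphi=0$ and $\tau\le\Lambda$, then $\sin^2v_*=\tau/\Lambda$ and $A=\Lambda(v_*+\sin v_*\cos v_*)$. These facts show that Corollary \ref{cor} follows from Theorem \ref{thm:main}.

\subsection{The extrapolation estimates}

The map $w\mapsto\tau\sin^{-q}w$ sends $S$ into the sector $|\arg t|<\frac{q\pi}2$. It sends the line $\Re w=\frac\pi2$ onto the observation window $(0,\tau]$. For a bounded function $m$ on this window, we define
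\begin{equation}\label{J}
J[m]=\frac1{2\pi i}\int_{\Re w=\pi/2}e^{h(w)}\,m\big(\tau\sin^{-q}w\big)\,\frac{v_*\,dw}{(w+v_*)^2}.
\end{equation}
The points $w$ and $\bar w$ correspond to the same time and carry conjugate weights. So $J$ is integration against a real measure, and our weights will be $J/J[1]$. In the reversible case, the time $\tau/\cosh y$ receives a weight proportional to
\[ \Re\frac{e^{i(\Lambda y-\tau\tanh y)}}{(\frac\pi2+v_*+iy)^2}\,dy. \]

\begin{lemma}\label{lem:kernel}
For all real $n>1$ and $0<\tau\le\log n$, there is a real measure $k=k_{n,\tau}$ on $(0,\tau]$ with total mass $1$ such that
\[ \sup_{m\in\cM}\Big|\int m\,dk\Big|+\frac{\|k\|}{\sqrt n}\le C(1+A)^{1/2}e^{-A}. \]
\end{lemma}

\begin{proof}
Write $v=v_*$. On the line $\Re w=\frac\pi2$ we have $|e^{h}|=\sqrt n$, so the total variation of $J$ is at most $\frac12\sqrt n$. For $m\in\cM$, Lemma \ref{lem:G}(a) gives
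\[ \big|e^{h(w)}m(\tau\sin^{-q}w)\big|\le e^{\Lambda\Re w},\qquad w\in S. \]
We move the contour to $\Re w=x$ and let $x\downarrow0$. This gives $|J[m]|\le\frac12$. Hence $k=J/J[1]$ has the required properties whenever
\begin{equation}\label{J1}
J[1]\ge cA^{-1/2}e^A.
\end{equation}

We claim that (\ref{J1}) holds if $B:=\Lambda v\cos^3v$ is at least a constant $B_0$. In this case $v<\frac\pi2$ and $h'(v)=0$. Set $\delta=(\tau G''(v))^{-1/2}$. By Lemma \ref{lem:G}(b) and (\ref{orders}),
\[ \Big(\frac{v\cos v}\delta\Big)^2\asymp B,\qquad\Big(\frac v\delta\Big)^2\asymp\tau G(v)\le A. \]
Since $\Re h$ is bounded above for $v\le\Re w\le\frac\pi2$, we can move the contour to $\Re w=v$. We get
\[ \frac v\delta\,e^{-A}J[1]=\frac1{2\pi}\int_{\mathbb R}\frac{e^{h(v+i\delta x)-A}}{(2+i\delta x/v)^2}\,dx. \]
By Lemma \ref{lem:G}(c), the range $|x|>c_0v/\delta$ contributes at most $C(v/\delta)e^{-c(v/\delta)^2}$. On the remaining range the integrand is bounded by $e^{-x^2/4}$, and
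\[ \Big|h(v+i\delta x)-A+\frac{x^2}2\Big|\le C\tau v^{-q-3}\delta^3|x|^3\le CB^{-1/2}|x|^3. \]
Note that $v/\delta\ge c\sqrt B$. By dominated convergence, $(v/\delta)e^{-A}J[1]\to1/(4\sqrt{2\pi})$ along every sequence of parameters for which $B\to\infty$. This proves the claim.

Now suppose that $B<B_0$, and let $A_0$ be a large constant. If $A\le A_0$, the point mass at $\tau$ satisfies the conclusion of the lemma. If $A>A_0$, then (\ref{orders}) forces $v>\frac\pi4$, and there is a $v'\in(\frac\pi4,v)$ with $\Lambda v'\cos^3v'=B_0$. This is the minimizer for the shorter length $\tau'=-\Lambda/G'(v')\le\tau$. Taylor's formula at $v'$ gives
\[ \tfrac12\log n-A(n,\tau')\le C\tau'\cos^3v'\le C. \]
Thus $A-C\le A(n,\tau')\le A$, and we can use the measure already constructed for $\tau'$.
\end{proof}

The upper bound in Theorem \ref{thm:main} follows from Lemma \ref{lem:kernel}, (\ref{biasvar}) and $\tau\le CA$.

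\subsection{Optimality of the estimates}

For the lower bound, we need a combination of decaying modes that is indistinguishable, on $[0,\tau]$, from a constant of size about $e^{-A}$. We write $\|u\|_{C^l}=\sum_{j\le l}\sup_{[0,\tau]}|u^{(j)}|$.

\begin{lemma}\label{lem:plateau}
Let $n\ge2$, $0<\tau\le\log n$ and $0<\eta\le n^{-1/2}$. There are a number $a\in(0,1]$ and a finite sum
\[ u(t)=\sum_j\beta_j\Re\frac{e^{-s_jt}}{s_j},\qquad s_j\in\Sigma,\quad\beta_j\in{\mathbb R},\quad\sum_j|\beta_j|\le1, \]
such that
\[ \|u-a\|_{C^3}\le\eta\qquad\text{and}\qquad a\ge\frac{c\,\eta\sqrt n\,e^{-A}}{\log(2+A)}. \]
\end{lemma}

\begin{proof}
Let $v=\min\big(v_*,\frac\pi2-\frac1{1+\Lambda}\big)$. If $v<v_*$, then $|h'|\le C\Lambda$ on $[v,v_*]$. If $v\ge\frac\pi4$, then $\Lambda\le CA$. Hence
\[ a_0:=e^{-h(v)}\in[ce^{-A},1],\qquad\cos v\ge\frac c{1+A}. \]

{\it Step 1: a contour identity.} Set $b=G(v)\cot v\asymp v^{-1-q}\cos^2v$, and
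\[ s(w)=\big(G(w)-b\tan w\big)\sin^qw,\qquad F(w)=\Lambda w+\tau b\tan w. \]
Then $s(v)=0$ and $F(v)=h(v)$. On the line $\Re w=\frac\pi2$, away from the pole at $\frac\pi2$, the function $s$ is purely imaginary and $|e^{-F}|=n^{-1/2}$. On the imaginary axis $|e^{-F}|=1$, and (\ref{H}) gives, for $y>0$,
\[ s(\pm iy)=1+e^{\mp i\varphi}r(y),\qquad r(y)=\frac1I\int_0^y\sinh^qz\,dz+b\sinh^qy\,\tanh y. \]
So $s$ maps the imaginary axis to the boundary of $\Sigma$.

The function
\[ s(w)+b\tan w=G(w)\sin^qw+b(1-\sin^qw)\tan w \]
is continuous on the closure of $S$ and is ${\mathcal O}(e^{|\Im w|})$. Its real part is nonnegative on the boundary, and therefore on $S$. Also $\Re\tan w\ge0$ on $S$. It follows that
\begin{equation}\label{bounded}
|e^{-ts(w)-F(w)}|\le1,\qquad w\in S,\quad0\le t\le\tau.
\end{equation}

We introduce the weight
\[ \chi(w)=\Big(\frac{2\cos w}{\cos w+\cos v}\Big)^3\Big(\frac{2v}{w+v}\Big)^6e^{w^2-v^2}. \]
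It satisfies $\chi(v)=1$ and $\chi(\frac\pi2)=0$. Its first factor is bounded by $8$, since $\Re\cos w\ge0$ on $S$. By (\ref{bounded}), Cauchy's formula applies to $e^{-ts-F}\chi$ on $S$ at the point $v$. With $\rho(w)=e^{-F(w)}\chi(w)/(2\pi(w-v))$, it gives
\begin{equation}\label{cauchy}
a_0=u_0(t)+u_1(t),\qquad0\le t\le\tau,
\end{equation}
where
\[ u_0(t)=-\int_{\mathbb R}e^{-ts(iy)}\rho(iy)\,dy,\qquad u_1(t)=\int_{\mathbb R}e^{-ts(\pi/2+iy)}\rho(\tfrac\pi2+iy)\,dy. \]
Both functions are real, by symmetry under conjugation.

{\it Step 2: $u_1$ is small.} For $w=\frac\pi2+iy$ we have $|s(w)|\le Ce^{|y|}(1+b|\coth y|)$ and
\[ \Big|\frac{\cos w}{\cos w+\cos v}\Big|\le\min\Big(1,\frac{|\sinh y|}{\cos v}\Big). \]
The product of this quotient with $1+|s(w)|$ is therefore at most $Cv^{-2}e^{2|y|}$. The second factor of $\chi$ is at most $Cv^6$ on this line. Since $s$ is imaginary there,
\begin{equation}\label{u1}
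\|u_1\|_{C^3}\le\frac C{\sqrt n}\int_{\mathbb R}\frac{e^{6|y|-y^2}}{|\frac\pi2-v+iy|}\,dy\le\frac{C\log(2+A)}{\sqrt n}.
\end{equation}

{\it Step 3: real coefficients.} Let ${\mathcal K}$ be the closed absolutely convex hull of the functions $\Re(e^{-st}/s)$, $s\in\Sigma$, in the real space $C^3[0,\tau]$. We show that $u_0\in C{\mathcal K}$. By the Hahn--Banach theorem, it suffices to prove that $|\ell(u_0)|\le C$ for every continuous linear functional $\ell$ with $|\ell|\le1$ on ${\mathcal K}$.

Extend $\ell$ complex-linearly and set $Q(s)=\ell(e^{-s\,\cdot})/s$. This function is holomorphic for $s\ne0$ and real on the real axis, and $|\Re Q|\le1$ on $\Sigma$. We claim that
\begin{equation}\label{conjugate}
\int_{x_0}^{2x_0}|Q(1+xe^{\pm i\varphi})|\,\frac{dx}x\le C\qquad\text{for all }x_0>0.
\end{equation}
This is clear if $\varphi=0$. Otherwise, map the unit disc conformally onto the interior of $\Sigma$, sending $0$ to $1+x_0$. A holomorphic function on the disc that is real at $0$ and has real part bounded by $1$ has $H^2$ norm at most $\sqrt2$. So $\int|Q|^2d\omega\le2$, where $\omega$ is the harmonic measure of $\Sigma$ at $1+x_0$. By scaling, $\omega$ has density at least $c/x_0$ on the two segments in (\ref{conjugate}). The claim follows.

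Each of the two terms of $r(y)$ has logarithmic derivative between $q/y$ and $2\coth y$. For the first term, this follows from
\[ \frac{\sinh^{1+q}y}{(1+q)\cosh y}\le\int_0^y\sinh^qz\,dz\le y\sinh^qy. \]
Hence $dy/y\le q^{-1}dr/r$, and $\log r$ increases by at most $C(1+y_0)$ on $[y_0,2y_0]$. Thus (\ref{conjugate}) gives
\[ \int_{y_0}^{2y_0}|Q(s(\pm iy))|\,\frac{dy}y\le C(1+y_0). \]
Moreover, $|s(iy)|\le C(1+|y|/v)^2e^{|y|}$ and $|\rho(iy)|\le Cv^{-1}(1+|y|/v)^{-7}e^{-y^2}$. In particular, the integral that defines $u_0$ converges in $C^3[0,\tau]$. Summing over $y_0=2^jv$, we get
\[ |\ell(u_0)|\le\int_{\mathbb R}|Q(s(iy))|\,|s(iy)|\,|\rho(iy)|\,dy\le C\sum_{j\in{\mathbb Z}}\frac{2^j}{(1+2^j)^5}\le C. \]

Finally, multiply (\ref{cauchy}) by $c\,\eta\sqrt n/\log(2+A)$, with $c$ small. The left side becomes the required number $a$. The multiple of $u_1$ has norm at most $\eta/2$, by (\ref{u1}). The multiple of $u_0$ lies in ${\mathcal K}$, so it is within $\eta/2$ of a finite sum $u$ of the required form.
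\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
We apply Lemma \ref{lem:plateau} with
\[ \eta=\frac{c_1}{(1+\tau)\sqrt n}, \]
where $c_1$ is a small constant. Since $\tau\le CA$, we have $a\ge c(1+A)^{-3/2}e^{-A}$. We will construct two systems whose values of $\theta$ differ by at least $ca$, and for which the relative entropy between the laws of one observed path is at most $C(1+\tau)^2\eta^2$. For small $c_1$, Pinsker's inequality then shows that the laws of the $n$ paths are at total variation distance at most $\frac12$. Under one of the two systems, any estimator errs by at least $ca/2$ with probability at least $\frac14$, which proves the bound.

{\it The fast process.} Given finitely many $s_j\in\Sigma$, $j\ge1$, let
\[ dY^0=-Y^0dt+\sqrt2\,dW^0,\qquad dY^j=-s_jY^jdt+\sqrt{2\Re s_j}\,dW^j. \]
Here $Y^0$ is real, the $Y^j$ are complex, and the $W^j$ are independent standard Brownian motions on the line and in the plane respectively. The invariant law $\mu$ is standard Gaussian. In equilibrium, $\Re Y^j$ has covariance $\Re e^{-s_j|t|}$.

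Products of Hermite polynomials in $Y^0$ and complex Hermite polynomials in the $Y^j$ form an orthogonal basis of eigenfunctions of $-\cL$ (see \cite{CL}). The eigenvalues are $l_0+\sum_j(l_js_j+l_j'\bar s_j)$, with nonnegative integers $l_0,l_j,l_j'$. Since $\Sigma$ is convex and closed under addition and conjugation, Assumption \ref{sector} holds.

The Cameron--Martin space $\cH$ of the stationary process $Y^0$ on $[0,\tau]$ has norm
\begin{equation}\label{CM}
\|g\|_\cH^2=g(0)^2+\frac12\int_0^\tau(g'+g)^2dt.
\end{equation}

{\it Averaging.} Let $Z=Y^0+\sum_j|\beta_j|^{1/2}\Re Y^j$. In the first system, $f=(a+Z)/3$ and $\nu=\mu$. In the second, $f=Z/3$, and $\nu$ is obtained from $\mu$ by shifting each $Y^j$, $j\ge1$, by ${\rm sgn}(\beta_j)|\beta_j|^{1/2}/s_j$. The shift has length at most $1$, so $\|d\nu/d\mu\|_2^2\le e$. Also $\|f\|_4\le(1+3^{1/4}\sqrt2)/3<1$ in both systems. The values of $\theta$ are $a/3$ and $0$.

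In the two systems, $3f(Y_t)$ is the same centered Gaussian process plus $a$ or $u(t)$, respectively. Adding independent noise cannot increase relative entropy. So the relative entropy is at most that between $a+Y^0$ and $u+Y^0$, namely
\[ \tfrac12\|u-a\|_\cH^2\le(1+\tau)\eta^2. \]

{\it Homogenization.} Set
\[ D(t)=\begin{cases}-u'(t)-u''(0)e^{-t}&\text{if }a\ge2\eta,\\ \frac\eta3\,(2e^{-t}-e^{-2t})&\text{if }a<2\eta.\end{cases} \]
The integral of $D$ over $[0,\infty)$ is $u(0)-u''(0)\ge a-\eta$ in the first case and $\eta/2$ in the second. So in both cases
\[ D'(0)=0,\qquad\|D\|_{C^2}\le C\eta,\qquad\int_0^\infty D(t)\,dt\ge\frac a4. \]
Also, $D$ is a real combination of functions $\Re e^{-st}$, $s\in\Sigma$, whose coefficients have absolute sum at most $2$. Write $D=D_1-D_0$, where $D_0$ and $D_1$ have nonnegative coefficients.

For $i=0,1$, there is a linear function $f_i$ of a process $Y$ as above such that $3f_i(Y_t)$ has stationary covariance $e^{-|t|}+D_i(|t|)$. We have $\|f_i\|_4\le3^{1/4}\sqrt3/3<1$. The two values of $\theta$ differ by $\frac29\int_0^\infty D\,dt\ge a/18$.

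Since $D'(0)=0$, the kernel $\Delta(t,t')=D(|t-t'|)$ is twice continuously differentiable. By (\ref{CM}), $\|\Delta\|_{\cH\otimes\cH}\le C(1+\tau)\eta$. Fix finitely many times in $[0,\tau]$. Let $\Gamma_0$, $\Gamma_1$ and $\Gamma$ be the covariance matrices of $3f_0(Y)$, $3f_1(Y)$ and $Y^0$ at these times. We have $\Gamma_0\ge\Gamma$, and restriction to a finite set is a contraction between Cameron--Martin spaces. Hence, in the Hilbert--Schmidt norm,
\[ \big\|\Gamma_0^{-1/2}(\Gamma_1-\Gamma_0)\Gamma_0^{-1/2}\big\|\le\big\|\Gamma^{-1/2}(\Gamma_1-\Gamma_0)\Gamma^{-1/2}\big\|\le\|\Delta\|_{\cH\otimes\cH}\le C(1+\tau)\eta. \]
For small $c_1$, the eigenvalues $\lambda_l$ of the matrix on the left lie in $[-\frac12,\frac12]$. The relative entropy of the two Gaussian vectors is then
\[ \frac12\sum_l\big(\lambda_l-\log(1+\lambda_l)\big)\le\frac12\sum_l\lambda_l^2\le C(1+\tau)^2\eta^2. \]
Taking the supremum over finite sets of times gives the same bound for the paths.
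\end{proof}

\subsection{Coupled systems started out of equilibrium}

In an equation-free computation, one may be unable to freeze the slow variable or to sample the invariant measure. We show that the method still works for the system
\begin{equation}\label{coupled}
\begin{aligned}
dX_t&=\epsilon^{-\iota}f(X_t,Y^\epsilon_t)\,dt,\\
dY^\epsilon_t&=\epsilon^{-2}f_2(X_t,Y^\epsilon_t)\,dt+\epsilon^{-1}\sigma_2(X_t,Y^\epsilon_t)\,dV_t
\end{aligned}
\end{equation}
on ${\mathbb R}\times{\mathbb T}^d$, where $V$ is a Brownian motion, $\iota=0$ for averaging and $\iota=1$ for homogenization.

We suppose that the coefficients are smooth and bounded with all their derivatives, and that $\sigma_2\sigma_2'$ is uniformly positive definite. If $\iota=1$, we suppose that $f$ is centered with respect to the invariant measure of the frozen fast dynamics. Fix $X_0=x$, and let $\cL$, $P_t$, $\mu$ and $\theta$ refer to the coefficients frozen at $x$. Then $\theta$ is the averaged drift, or the squared homogenized diffusion coefficient, at $x$. As in section \ref{limits}, we normalize $\epsilon$ so that Assumption \ref{sector} holds for some $\varphi$.

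For homogenization we extrapolate twice, once to remove the initial transient and once to complete the Green--Kubo integral. With $k'=k_{\sqrt n,\tau/2}$, we set
\[ \tilde\theta=\frac2n\sum_{i=1}^n\iint\dot X^i_{\epsilon^2r}\big(X^i_{\epsilon^2(r+t)}-X^i_{\epsilon^2r}\big)\,k'(dr)\,k'(dt). \]

\begin{theorem}\label{thm:coupled}
Suppose that we observe $n$ independent slow paths of (\ref{coupled}) of length $\tau\epsilon^2$, where $2\le n\le\epsilon^{-2}$ and $0<\tau\le\log n$. Let $Y_0^\epsilon$ have any law $\nu$ with a bounded density. Then
\begin{align*}
\big(\E|\hat\theta_{k_{n,\tau}}-\theta|^2\big)^{1/2}&\le C(1+A)^{5/2}e^{-A}&&\text{(averaging)},\\
\big(\E|\tilde\theta-\theta|^2\big)^{1/2}&\le C(1+A)^{1/2}e^{-A/2}&&\text{(homogenization)}.
\end{align*}
Here $C$ depends on $\varphi$, $\nu$, $x$ and the coefficients, but not on $\epsilon$, $n$ or $\tau$.
\end{theorem}

\begin{proof}
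We first consider the frozen system, and write $f=f(x,\cdot)$. The averaging bound follows as in (\ref{biasvar}). For homogenization, note that $A(\sqrt n,\tau/2)=A/2$. Let $\beta=C(1+A)^{1/2}e^{-A/2}$ be the bound of Lemma \ref{lem:kernel} for $k'$, so that $(1+\tau)\beta\le C$. By (\ref{analytic}),
\begin{equation}\label{operator}
\Big\|\int P_tg\,k'(dt)\Big\|_2\le\beta\|g\|_2\qquad\text{for centered }g.
\end{equation}
Set $\Phi_1=\Phi-\int P_t\Phi\,k'(dt)$. Then $\|\Phi_1-\Phi\|_2\le C\beta$, and the Markov property gives
\[ \E\tilde\theta=2\int\big\langle P_r(f\Phi_1),d\nu/d\mu\big\rangle\,k'(dr). \]
Since $f$ is bounded, (\ref{operator}) shows that this is within $C\beta$ of $2\langle f,\Phi_1\rangle$. It is therefore within $C\beta$ of $\theta=2\langle f,\Phi\rangle$. The standard deviation of $\tilde\theta$ is at most $C\tau\|k'\|^2/\sqrt n\le C\tau\beta^2\le C\beta$.

For the coupled system, the variance bounds are unchanged because $f$ is bounded. It remains to compare the means. Write $Y_t=Y^\epsilon_{\epsilon^2t}$, with filtration ${\mathcal F}_t$. Along each path, $|X-x|\le C\epsilon\tau$. We have $\|P_tg\|_{C^2({\mathbb T}^d)}\le C\|g\|_{C^2({\mathbb T}^d)}$, by differentiability of the flow for $t\le1$ and by elliptic smoothing for $t\ge1$. It\^o's formula for $r\mapsto P_{t-r}g(Y_r)$ therefore gives
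\[ \big|\E[g(Y_t)\mid{\mathcal F}_r]-P_{t-r}g(Y_r)\big|\le C\epsilon\tau^2\|g\|_{C^2({\mathbb T}^d)},\qquad r\le t\le\tau. \]
We apply this to $g=f$, and then to functions of the form $g=fP_tf$. It follows that the one-time and two-time moments of $f(X,Y)$ differ from those of the frozen system by at most $C\epsilon(1+\tau)^2$.

Since $\epsilon\le n^{-1/2}$, the additional bias in the averaging case is at most
\[ C\epsilon(1+\tau)^2\|k_{n,\tau}\|\le C(1+A)^{5/2}e^{-A}. \]
In the homogenization case it is at most $C\epsilon(1+\tau)^3\|k'\|^2\le C(1+A)^4e^{-A}\le C\beta$.
\end{proof}

Taking $n=\lfloor\epsilon^{-2}\rfloor$, we see that both coefficients can be estimated consistently from paths of any length $T\gg\epsilon^2/\log^q(1/\epsilon)$. We do not know whether the loss of a factor $2$ in the exponent for homogenization out of equilibrium is necessary.

\subsection{Unknown scale separation variable $\epsilon$}
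\label{unknown}

As stressed in \cite{Pap}, $\epsilon$ is rarely known. We return to (\ref{av}) and (\ref{hom}), and suppose that $T$ is known but $\tau=T/\epsilon^2$ is not. We combine the estimates for several guesses of $\tau$ by intersecting confidence intervals, following Lepski \cite{Lepski} and Goldenshluger and Nemirovski \cite{GN}.

For integers $1\le j\le\frac12\log n$, let $\tau_j$ be the smallest solution of $A(n,\tau_j)=j$. Let
\[ \hat\theta_j=\frac1n\sum_{i=1}^n\int U^i_{t\tau/\tau_j}\,k_{n,\tau_j}(dt). \]
This uses the paths at the times $0$ and $Tt/\tau_j$, so it can be computed without $\epsilon$. Set $M=0$ in the averaging case and $M=\frac Tn\sum_i(\dot X_0^i)^2$ in the homogenization case. Given $K\ge1$, let ${\mathcal I}_j$ be the closed interval with center $\hat\theta_j$ and radius $K(1+M)j^{3/2}e^{-j}$. We define $\check\theta$ as the midpoint of the last nonempty set in the sequence ${\mathcal I}_1$, ${\mathcal I}_1\cap{\mathcal I}_2$, \dots

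\begin{theorem}\label{thm:adaptive}
Suppose that Assumptions \ref{sector} and \ref{moments} hold, with $\tau\le\log n$ and $A\ge1$. The estimator $\check\theta$ depends only on the data and on $T$, $\varphi$ and $K$. It satisfies
\[ |\check\theta-\theta|\le CKA^{5/2}e^{-A}, \]
except on an event of probability at most $CK^{-2}$ in the averaging case, and at most $C(K^{-2}+n^{-1})\|f\|_2^{-4}$ in the homogenization case.
\end{theorem}

\begin{proof}
If $j\le A$, then $\tau_j\le\tau$. So $t\mapsto m(t\tau/\tau_j)$ belongs to $\cM$ whenever $m$ does. By (\ref{common}) and Lemma \ref{lem:kernel}, the $L_2$-error of $\hat\theta_j$ is at most $Cj^{1/2}e^{-j}$ for averaging and $C(1+\tau)j^{1/2}e^{-j}$ for homogenization.

In the latter case, $M=\frac\tau n\sum_if(Y_0^i)^2$. By Chebyshev's inequality,
\[ \tfrac12(1+\tau)\|f\|_2^2\le1+M\le1+2\tau, \]
except with probability $4/(n\|f\|_2^4)$. We apply Chebyshev's inequality to each $\hat\theta_j$ and use $\sum_jj^{-2}<\infty$. Outside an event of the stated probability, $\theta\in{\mathcal I}_j$ for every $j\le A$. Then both $\theta$ and $\check\theta$ lie in ${\mathcal I}_{\lfloor A\rfloor}$. Since $\tau\le CA$, this interval has length at most $CKA^{5/2}e^{-A}$.
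\end{proof}

Thus, at any fixed confidence level, the exponent of Theorem \ref{thm:main} is attained for large $n$ without knowledge of $\epsilon$, provided that $\|f\|_2$ is bounded away from zero in the homogenization case.

\end{document}
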